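# Sharp Worst-Case Rates for Horospherical Depth and the Busemann Median in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Mostajeran proved that the sample horospherical depth is consistent on every Hadamard manifold when horospheres carry no mass, and asked for rates. We find the worst-case rates in dimension $d\ge5$, for densities supported on a ball and bounded there above and below. The sample depth converges at rate $o(n^{-2/d})$ and, under negative curvature, the sample Busemann median converges at rate $o(n^{-1/d})$. Neither bound can be improved. For every sequence $a_n\to0$, we extend a hyperbolic ball to a smooth Hadamard manifold of curvature at most $-1/4$ on which, for one explicit density, the two errors are at least $a_nn^{-2/d}$ and $a_nn^{-1/d}$ with probability tending to one. On this manifold no estimator attains better exponents uniformly over the class of densities. The underlying geometric result is that, for $d\ge3$, the worst-case entropy exponent of horoballs within a ball is $(d-2)/2$, the exponent of convex sets in $\mathbb R^{d-1}$. The curvature of our example is unbounded below, and we show that rates this slow require it.

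## 1. Introduction

### 1.1. The parametric benchmark

Euclidean halfspaces form a VC class, so the sample Tukey depth [5] has uniform error $O(n^{-1/2})$ in every fixed dimension. Under regularity conditions the Tukey median also converges at this rate [13]. The dimension affects the constants but not the exponent.

### 1.2. The rate problem and related work

On a Hadamard manifold $X$, Jiang, Chang and Mostajeran [1] study the horospherical depth
$$D(z;\mathbb P)=\inf_{\xi\in\partial X}\mathbb P(H^+_{\xi,z}),\qquad H^+_{\xi,z}=\{q:B_\xi(q)\ge B_\xi(z)\},$$
where $B_\xi$ is the Busemann function of $\xi$. Its maximizers form the Busemann median $\mu_*(\mathbb P)$. A depth based on horoballs had appeared earlier for positive definite matrices [7].

On symmetric spaces of noncompact type, the class $\mathcal H^+$ of all the sets $H^+_{\xi,z}$ is a VC class [1, Lemma 8.2], so the depth has the parametric rate. On general Hadamard manifolds, consistency is obtained by compactness and comes with no rate [1, Theorem 8.4]. Rates and a functional central limit theorem are listed there as open problems.

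The $n^{-1/2}$ bounds of Louvet and Paindaveine [12] for anchored metric depth also rest on VC dimension in particular spaces. In the other direction, Do et al. [4] show that a conformal change can make the VC dimension of metric balls arbitrarily large when $d\ge3$. We too use conformal changes, but ours must keep the curvature negative and act on horoballs by a quantitatively optimal amount.

### 1.3. Horoballs as convex sets of one dimension less

Since $\mathcal H^+$ is indexed by a sphere and a level, one might expect it to be a parametric family. But the dependence on the boundary point can be very irregular. The general constraint we use is that two distinct horospheres are never tangent with the same orientation. This gives a maximum principle, which saves one dimension relative to arbitrary convex sets.

Our example shows that nothing more can be saved. It expands so rapidly in one direction that beams of rays aimed at nearly identical boundary points become disjoint thin sheets. In each sheet we place a small conformal perturbation, which we call a *lens*. A lens imprints a prescribed $(d-2)$-dimensional pattern on the horospheres of its boundary point.

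### 1.4. Main contributions and scope

Table 1 lists the results. All measures are supported on a fixed ball $\Omega$. The class $\mathcal P_K$ consists of the probability measures with density between $1/K$ and $K$ on $\Omega$.

**Table 1. Scope of the results.**

| Result | Geometry | Measures |
|---|---|---|
| Entropy $o(\varepsilon^{-(d-2)/2})$ (Thm. 3.1) | Hadamard, $d\ge3$ | Volume on $\Omega$ |
| Depth error $o(n^{-2/d})$ (Thm. 3.3) | Hadamard, $d\ge5$ | Bounded density |
| Median error $o(n^{-1/d})$ (Thm. 3.3) | $\mathrm{Sec}_X<0$, $d\ge5$ | $\mathcal P_K$ |
| Depth error $O(n^{-1/2}\log n)$ (Thm. 3.3) | Hadamard, curvature bounded below | Bounded density |
| Errors at least $a_nn^{-2/d}$ and $a_nn^{-1/d}$ (Thm. 5.3) | The example, $d\ge5$ | One explicit density |
| Minimax lower bounds $n^{-2/d-o(1)}$ and $n^{-1/d-o(1)}$ (Thm. 5.3) | The example, $d\ge3$ | $\mathcal P_K$, $K=K(d)$ |

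The probabilistic tools are known. We use chaining for classes of sets (see [8]), sets adapted to the occupied cells of a grid (as in [6]), and priors with matching moments [11, 14]. The new ingredients are the entropy bound, the manifold, and the passage from discrepancy to displacement of the median.

### 1.5. Organization

Section 2 fixes notation and Section 3 gives the upper bounds. Section 4 constructs the manifold, Section 5 gives the lower bounds, and Section 6 discusses them. The proofs are in the appendices.

## 2. Busemann functions and notation

Let $X$ be a Hadamard manifold of dimension $d\ge2$, and let $\Omega=\overline B(o,R)$. We use the following facts from [9, Proposition 3.1]. The function $B_\xi$ is $C^2$, and $-\operatorname{grad}_qB_\xi$ is the initial velocity of the ray from $q$ to $\xi$. In particular, the gradient at one point determines $\xi$. Moreover $\nabla_w\operatorname{grad}B_\xi=-J'(0)$, where $J$ is the bounded Jacobi field along that ray with $J(0)=w$.

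Every Borel probability measure $\mathbb Q$ has a nonempty compact median, and its maximal depth $D_*(\mathbb Q)$ is at least $1/(d+1)$ [1, Theorem 5.4 and Corollary 5.5]. Taking $\xi$ to be the endpoint of the ray from $z$ through $o$ gives
$$D(z;\mathbb Q)\le\mathbb Q\{q:d(o,q)\ge d(o,z)\}.\tag{1}$$
Hence a measure supported on $\Omega$ has its median in $\Omega$.

An $\varepsilon$-bracket consists of all sets between two Borel sets $V\subset V'\subset\Omega$ with $\operatorname{vol}(V'\setminus V)\le\varepsilon$. Let $\mathcal E(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-brackets covering $\{H\cap\Omega:H\in\mathcal H^+\}$. We write $\mathbb P_n$ for the empirical measure of $n$ independent draws from $\mathbb P$. Expectations of suprema are outer expectations where necessary.

## 3. Entropy of horoballs and upper bounds

Convex subsets of a ball in $\mathbb R^d$ have entropy of order $\varepsilon^{-(d-1)/2}$ [3]. Horoballs always have less.

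**Theorem 3.1 (Entropy).** *As $\varepsilon\to0$, one has $\mathcal E(\varepsilon)=o(\varepsilon^{-(d-2)/2})$ if $d\ge3$, and $\mathcal E(\varepsilon)=O(\log(1/\varepsilon))$ if $d=2$. If $\mathrm{Sec}_X$ is bounded below, then also $\mathcal E(\varepsilon)=O(1/\varepsilon)$.*

To pass from the depth to its maximizer we need a quantitative form of uniqueness.

**Proposition 3.2 (Quadratic peak).** *Suppose $\mathrm{Sec}_X<0$. There is $c=c(X,\Omega,K)>0$ such that, for all $\mathbb P\in\mathcal P_K$, $\mu\in\mu_*(\mathbb P)$ and $z\in\Omega$,*
$$D_*(\mathbb P)-D(z;\mathbb P)\ge c\,d(z,\mu)^2.$$

Put $r_n=n^{-1/2}$ for $d\le3$, $r_n=n^{-1/2}\log n$ for $d=4$, and $r_n=n^{-2/d}$ for $d\ge5$.

**Theorem 3.3 (Upper bounds).** *Fix $X$, $\Omega$ and $K$.*

1. *Uniformly over probability measures $\mathbb P$ on $\Omega$ with density at most $K$,*
$$\mathbb E\sup_z|D(z;\mathbb P_n)-D(z;\mathbb P)|=O(r_n).$$
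2. *If $\mathrm{Sec}_X<0$, then uniformly over $\mathbb P\in\mathcal P_K$,*
$$\mathbb E\sup_{z\in\mu_*(\mathbb P_n)}d(z,\mu_*(\mathbb P))^2=O(r_n).$$

*For $d\ge5$, both bounds are $o(r_n)$. If $\mathrm{Sec}_X$ is bounded below, both are $O(n^{-1/2}\log n)$ in every dimension.*

## 4. A Hadamard manifold with many horoballs

Let $d\ge3$ and $m=d-2$. In Sections 4 and 5 and their proofs, $c$ and $C$ denote positive constants depending only on $d$.

### 4.1. The base metric

Write points of $\mathbb R^d$ as $(t,u)$ with $u=(x,y)\in\mathbb R^m\times\mathbb R$, and call $t$ the height. By Lemma A.3 there is a smooth function $\omega$ with
$$\omega=0\text{ on }(-\infty,0],\qquad\omega=e^t\text{ on }[2,\infty),\qquad\omega'\ge\omega\ge0,\qquad\omega''\ge\omega/4.\tag{2}$$
Given a large $T$ and numbers $\Lambda_j\ge1$, set $t_j=T+10j$ and
$$\sigma(t)=e^t+\sum_{j\ge1}\Lambda_j\,\omega(t-t_j+6),\qquad g_0=dt^2+e^{2t}|dx|^2+\sigma(t)^2dy^2.$$
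This is the hyperbolic metric for $t\le T$. It also has curvature $-1$ on each *layer* $|t-t_j|\le4$, where $\sigma$ is a multiple of $e^t$ and $\sigma\ge\Lambda_j$.

Let $o$ be the origin and $\Omega=\overline B(o,1)$. Let $\mathbb P$ be the probability measure on $\Omega$ with density proportional to
$$1+\langle\exp_o^{-1}q,\partial_t\rangle^2.\tag{3}$$

As in the upper half-space model, the visual boundary is the sphere $\mathbb R^{d-1}\cup\{\infty\}$ (see Appendix C.1). The point $\xi=(a,b)\in\mathbb R^m\times\mathbb R$ is the upper end of the vertical line $u=\xi$. Put $\xi_+=0$ and $\xi_-=\infty$. Near $\xi_-$ we use the chart given by inversion, and there $|\xi|$ means the norm in that chart.

Let $B^0_\xi$ be the Busemann functions of $g_0$, and define
$$M(\xi,z)=\mathbb P\{B^0_\xi\ge B^0_\xi(z)\},\qquad M_\pm(t)=M(\xi_\pm,(t,0)),$$
$$p_\xi=-\partial_xB^0_\xi,\qquad\Phi_\xi=(B^0_\xi,\;p_\xi,\;-\partial_yB^0_\xi).$$
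The next lemma collects estimates that are uniform in $(\Lambda_j)$.

**Lemma 4.1.** *The metric $g_0$ is complete, with curvature at most $-1/4$. There are $\rho>0$, disjoint chart balls $U_\pm$ about $\xi_\pm$, and a coordinate ball $\Omega'\subset\Omega$ about $o$, depending only on $d$, with the following properties for all large $T$ and all $(\Lambda_j)$.*

*Some point $z_*=(t_*,0)\in\frac12\Omega'$ satisfies $M_+(t_*)=M_-(t_*)=:\alpha$. Normalize $B^0_\xi(z_*)=0$. Then:*

1. *Let $z=(t,u)\in\Omega'$. Then $c\le\pm M_\pm'(t)\le C$, and $M(\xi,z)\ge\alpha+c$ for $\xi\notin U_+\cup U_-$. For $\xi\in U_\pm$,*
$$c|\xi|^2-C|u|^2\le M(\xi,z)-M_\pm(t)\le C(|\xi|^2+|u|^2).$$
2. *Let $\xi=(a,b)\in U_+$. On $\Omega'$ one has $-1\le\partial_tB^0_\xi\le-\frac12$ and $|\partial_uB^0_\xi|\le C|u-\xi|$. Also $\partial_yB^0_\xi\le y-b$ wherever $y\le b$.*
3. *For $\xi\in U_+$, the map $\Phi_\xi$ is injective on $\Omega$ with absolute Jacobian in $[c,C]$. Moreover $\Phi_\xi(\Omega)\supset[-2\rho,2\rho]^d$, and $|p_\xi|\le\rho/2$ on $\Omega'$.*
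4. *For all $\xi$ and all intervals $I$, one has $\mathbb P\{B^0_\xi\in I\}\le C|I|$. If $I\subset[-c,c]$, then $\mathbb P(\Omega'\cap\{B^0_\xi\in I\})\ge c|I|$.*
5. *The map $\xi\mapsto B^0_\xi$ is $C$-Lipschitz from the sphere to $C^1(\Omega)$, and $\nabla^2e^{B^0_\xi}\ge c\,g_0$ on $\Omega$.*

We fix a sufficiently large $T=T(d)$.

### 4.2. Patterns and lenses

The construction has scales $\varepsilon_k=4^{-k}$ for $k\ge k_1$. Layer $j$ serves the scales $k_j\le k<k_{j+1}$, and we then write $j=j(k)$. The parameters are chosen in the following order.

- First come large constants $A,A_0,A_1,A_2$ depending only on $d$.
- Next come finitely many constants for each $j$, depending only on $d$ and $j$. They include a small $\lambda_j$, nonincreasing in $j$, and a large $R_j$. We take $A\lambda_1$ small in terms of $d$. The symbol $L_j$ denotes a generic constant of this second kind.
- Then come the integers $k_j$. We require that $k_{j+1}\ge2k_j$, and that the constants indexed by $j$ and their reciprocals be at most $k_j$. We take $k_1$ so large that the finitely many inequalities of the form $Ck^C\varepsilon_k^c\le1$ used below hold for all $k\ge k_1$.
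- The numbers $\Lambda_j$ come last.

For a scale $k$ with $j=j(k)$, put
$$\theta_k=(A\lambda_j\varepsilon_k)^{1/2}.$$
Divide $[\rho,2\rho]^m$ into $N_k$ equal closed cubes of side $h_k\in[R_j\sqrt{\varepsilon_k},2R_j\sqrt{\varepsilon_k}]$. A *pattern of scale $k$* is a set $S$ of at most $\lambda_jN_k$ of these cubes. We also write $S$ for their union.

Give the patterns of scale $k$ distinct labels $b_S\in(\theta_k,\theta_k+\varepsilon_k^2)$, and put $\xi_S=(0,b_S)$. These ranges of labels are disjoint for different $k$, because $\theta_{k+1}\le\theta_k/2$. Now choose $\Lambda_j$ so large that, for every scale $k$ in layer $j$, one has $\Lambda_j\ge1/\varepsilon_k$ and the intervals
$$I_S=[b_S-4/\Lambda_j,\ b_S+4/\Lambda_j]$$
are pairwise disjoint subsets of $(\theta_k,\theta_k+\varepsilon_k^2)$. This fixes $g_0$.

Define
$$f(t,p)=\int_t^\infty\frac{e^{-2\tau}p\,d\tau}{\sqrt{1-e^{-2\tau}|p|^2}},\qquad E_S=\{(t,-f(t,p),b_S):|t-t_j|\le\tfrac12,\ p\in S\}.$$
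Thus $E_S$ is a union of geodesic arcs heading to $\xi_S$.

Let $r=A_0\sqrt{\varepsilon_k}$. Mollify the indicator of the $2r$-neighborhood of $E_S$ with a standard radial kernel of radius $r$, using the metric $g_0$, and multiply by $\varepsilon_k$. The resulting function $\psi_S$ is the *lens* of $S$. It equals $\varepsilon_k$ within distance $r$ of $E_S$, vanishes beyond distance $3r$, and satisfies
$$0\le\psi_S\le\varepsilon_k,\qquad|\nabla\psi_S|\le C\varepsilon_k/r,\qquad|\nabla^2\psi_S|\le C/A_0^2.\tag{4}$$
Its support lies in the open unit $g_0$-ball about $w_S=(t_j,0,b_S)$. Our manifold is
$$X=(\mathbb R^d,g),\qquad g=\Big(1-\sum_S\psi_S\Big)^2g_0.$$

Call $\xi$ *attached to $S$* if some $g_0$-ray from $\Omega$ to $\xi$ passes within $g_0$-distance $3$ of $w_S$.

**Proposition 4.2 (Effect of the lenses).** *The space $X$ is a smooth Hadamard manifold with $\mathrm{Sec}_X\le-1/4$ and the same visual boundary as $g_0$. With suitable additive constants, its Busemann functions on $\Omega$ are $B_\xi=B^0_\xi-\Delta_\xi$, where $\Delta_\xi=0$ unless $\xi$ is attached to a pattern. That pattern is unique. If $\xi=(a,b)$ is attached to a pattern $S$ of scale $k$, then:*

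1. *$\xi\in U_+$, $b>\theta_k$, and $0\le\Delta_\xi\le3\varepsilon_k$.*
2. *If $\Delta_\xi(q)>0$, then $\operatorname{dist}(p_\xi(q),S)\le L_j(|a|+\sqrt{\varepsilon_k})$, with $L_j$ independent of $R_j$.*

*Finally, $\xi_S$ is attached to $S$, and $\Delta_{\xi_S}(q)\ge\varepsilon_k$ whenever $p_{\xi_S}(q)\in S$.*

## 5. Lower bounds

### 5.1. When the median moves

Let $\|\mathbb Q-\mathbb P\|_0$ be the supremum of $|\mathbb Q(V)-\mathbb P(V)|$ over the sets $V=\{B^0_\xi\ge\tau\}$ and $V=\Omega'\cap\{B^0_\xi\ge\tau\}$. These sets do not involve the lenses. By Lemma 4.1(4) and (5), their bracketing numbers are polynomial.

Because patterns are sparse, the lenses do not move the population median.

**Proposition 5.1.** *Let $\mathbb Q\le2\mathbb P$ be a probability measure with $\|\mathbb Q-\mathbb P\|_0\le\zeta\le c$. Then $D(z_*;\mathbb Q)\ge\alpha-\zeta$ and $\mu_*(\mathbb Q)\subset\overline B(z_*,C\sqrt\zeta)$. Moreover $D(z_*;\mathbb P)=\alpha$ and $\mu_*(\mathbb P)=\{z_*\}$.*

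They do move the median of a measure that has excess mass on one pattern. To make this precise, we assign to the cubes $i$ of scale $k$ disjoint Borel *cells* $G_i\subset\Omega$. The cells have equal mass
$$\mathbb P(G_i)=\nu_k:=c_0\varepsilon_k/N_k,$$
with $c_0=c_0(d)>0$, and for every pattern $S$ of scale $k$,
$$\varepsilon_k/4\le B^0_{\xi_S}<3\varepsilon_k/4\quad\text{and}\quad p_{\xi_S}\in i\qquad\text{on }G_i.\tag{5}$$
By Lemma 4.1(3) and (5), such a cell can be found inside $\Phi_{(0,\theta_k)}^{-1}([\varepsilon_k/3,2\varepsilon_k/3]\times i'\times[-\rho,\rho])$, where $i'$ is the concentric cube of half the side. Write $G_S=\bigcup_{i\in S}G_i$.

**Proposition 5.2 (Displacement).** *Let $\mathbb Q$ be a probability measure on $\Omega$. Suppose that $\|\mathbb Q-\mathbb P\|_0\le\varepsilon_k^{9/8}$, and that $\mathbb Q(G_S)\ge A_1\theta_k^2$ for some pattern $S$ of scale $k$. Then*
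$$D(z_*;\mathbb Q)\le\alpha-\theta_k^2,\qquad\inf_{z\in\mu_*(\mathbb Q)}d(z,z_*)\ge\sqrt{\varepsilon_k}/L_j.$$

### 5.2. Sharpness of the rates

**Theorem 5.3 (Lower bounds).** *Let $d\ge3$, and let $a_n>0$ tend to zero. There is a smooth $d$-dimensional Hadamard manifold $X$ with $\mathrm{Sec}_X\le-1/4$, containing a hyperbolic unit ball $\Omega$, such that the measure $\mathbb P$ in (3) has a unique median $z_*$ and the following hold.*

1. *If $d\ge5$, then with probability tending to one,*
$$D(z_*;\mathbb P)-D(z_*;\mathbb P_n)\ge a_nn^{-2/d},\qquad\inf_{z\in\mu_*(\mathbb P_n)}d(z,z_*)\ge a_nn^{-1/d}.$$
2. *There is $K=K(d)$ such that, for every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat z_n}\ \sup_{\mathbb Q\in\mathcal P_K}\mathbb Q^{\otimes n}\big\{d(\hat z_n,\mu_*(\mathbb Q))\ge n^{-1/d-\eta}\big\}\ge\tfrac12,$$
*where the infimum is over all estimators. The same holds for estimating $D(z_*;\mathbb Q)$, with threshold $n^{-2/d-\eta}$.*
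3. *The class $\mathcal H^+$ has infinite VC dimension, and $\mathcal E(\varepsilon)=\varepsilon^{-(d-2)/2+o(1)}$.*

Neither $X$ nor $\mathbb P$ depends on $n$. Part (1) covers every point of the sample median, so no selection rule avoids it. By Theorem 3.3, the sequence $a_n$ cannot be replaced by a positive constant. Part (2) and Theorem 3.3 show that, for $d\ge4$, the minimax rates on $X$ over $\mathcal P_K$ are $n^{-2/d+o(1)}$ for the depth and $n^{-1/d+o(1)}$ for the median.

## 6. Discussion

### 6.1. Relation to the existing theory

The VC lemma of [1] does not extend to all negatively curved Hadamard manifolds in any dimension $d\ge3$. For $d\ge5$ there is also no general root-$n$ central limit theorem. Indeed, with $a_n=1/\log(n+1)$, Theorem 5.3 gives $\sqrt n\,(D(z_*;\mathbb P_n)-D(z_*;\mathbb P))\to-\infty$ in probability.

The cause lies far from the data. The same sample, with the same pairwise distances, can be regarded as a sample in $\mathbb H^d$, where its depth has error $O(n^{-1/2})$.

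### 6.2. Open problems

**Low dimensions.** We do not determine the worst-case exponent for the median when $d=2$ or $d=3$. For $d=3$, our results place the minimax exponent between $1/4$ and $1/3$.

**Lower-order factors.** We do not know whether the logarithms in Theorem 3.3 are needed, or the true size of the factor $n^{o(1)}$ in the minimax rates.

## Appendix A. Useful lemmas

**Lemma A.1.** *On a Hadamard manifold, normalize $B_\xi(o)=0$. Then $\xi\mapsto B_\xi$ is continuous into $C^2$ on compact sets. If $\mathrm{Sec}_X<0$, the Hessians of $e^{B_\xi}$ are uniformly positive definite on $\Omega$.*

*Proof.* The gradient is jointly continuous in $(\xi,q)$. Let $J$ be as in Section 2, and let $J_r$ be the Jacobi field with $J_r(0)=w$ and $J_r(r)=0$. Norms of Jacobi fields are convex. Hence $|J|\le|w|$ and
$$|J'(0)-J_r'(0)|\le|J(r)|/r\le|w|/r.$$
So the Hessian is a uniform limit of continuous functions of $(\xi,q)$.

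Suppose $\mathrm{Sec}_X<0$, and let $w\ne0$ be orthogonal to the gradient. Then $|J|^2$ is bounded and convex, with positive second derivative at $0$. Its first derivative at $0$ is therefore negative, so $\nabla^2B_\xi(w,w)>0$. The gradient lies in the kernel of $\nabla^2B_\xi$. Thus $\nabla^2e^{B_\xi}=e^{B_\xi}(\nabla^2B_\xi+dB_\xi^2)$ is positive definite, and compactness gives uniformity. ∎

The Busemann functions thus form a $C^1$-compact family with unit gradients. Using $B_\xi$ as a local coordinate gives two *slab estimates*, uniform in $\xi$. A slab $\{\tau\le B_\xi<\tau+h\}$ meets $\Omega$ in volume $O(h)$. For small $h$, it meets a ball of fixed radius centered on $\Omega\cap\{B_\xi=\tau\}$ in volume at least a constant times $h$.

**Lemma A.2.** *Let a class $\mathcal V$ of subsets of $\Omega$ be covered by $e^{\mathcal E_i}$ brackets of volume at most $2^{-i}$, where $\mathcal E_i\ge1$. If $\mathbb P$ has density at most $K$, then for every integer $I\ge0$,*
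$$\mathbb E\sup_{V\in\mathcal V}|\mathbb P_n(V)-\mathbb P(V)|\le C_K\Big(2^{-I}+\sum_{i=0}^I\Big[\sqrt{2^{-i}\mathcal E_i/n}+\mathcal E_i/n\Big]\Big).$$

*Proof.* Discard brackets containing no member of $\mathcal V$. Up to an error $K2^{-I}$, it suffices to bound the maximum over the bracket endpoints of level $I$. Each endpoint of level $i\ge1$ is within $3K2^{-i}$ in $L^1(\mathbb P)$ of an endpoint of level $i-1$, and we link it to one such endpoint. Link the endpoints of level $0$ to the empty set.

At level $i$ this gives at most $2e^{\mathcal E_i}$ differences of indicators, each of variance at most $3K2^{-i}$. Bernstein's inequality and a union bound control their expected maximal deviation by a constant times the $i$th summand. Summing over the levels proves the lemma. ∎

**Lemma A.3.** *A smooth function satisfying (2) exists.*

*Proof.* Take the function equal to $0$ for $t\le0$, to $\sinh(t/2)$ on $[0,\log3]$, and to the matching multiple of $e^t$ afterwards. It is $C^1$ at $\log3$ and satisfies the inequalities in (2) as a distribution. Convolve it with a nonnegative smooth bump supported in $[0,1/2]$, and multiply by a constant. ∎

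## Appendix B. Proofs in Section 3

### B.1. Proof of Theorem 3.1

**Step 1: localization.** Normalize $B_\xi(o)=0$. It suffices to bracket the sets $\{B_\xi\ge\tau\}$ for $(\xi,\tau)$ in the compact set $\partial X\times[-R,R]$. We may therefore work in a small compact neighborhood $W$ of one pair $(\xi_0,\tau_0)$.

Cover $\Omega\cap\{B_{\xi_0}=\tau_0\}$ by the interiors of finitely many coordinate boxes $\{(v,s)\in[-1,1]^{d-1}\times[-1,1]\}$ on which
$$\partial_sB_{\xi_0}>0,\qquad B_{\xi_0}(v,-1)<\tau_0<B_{\xi_0}(v,1).$$
If $W$ is small, these inequalities hold throughout $W$. Also, at each point of $\Omega$ outside the boxes, the sign of $B_\xi-\tau$ is constant over $W$. So it suffices to treat one box.

In this box, $\{B_\xi\ge\tau\}$ is the epigraph of a function $\phi_{\xi,\tau}(v)$. By Lemma A.1, these functions form a compact subset of $C^2([-1,1]^{d-1})$.

**Step 2: a maximum principle.** Let $\phi$ and $\tilde\phi$ correspond to $(\xi,\tau)$ and $(\tilde\xi,\tilde\tau)$, and put
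$$w(v)=B_{\tilde\xi}(v,\phi(v))-\tilde\tau.$$
Then $|w|$ is uniformly comparable to $|\phi-\tilde\phi|$.

At an interior critical point of $w$, the unit gradients of $B_\xi$ and $B_{\tilde\xi}$ are parallel. Both $s$-derivatives are positive, so the gradients are equal. Then $\xi=\tilde\xi$ and $w$ is constant. In all cases $|w|$ attains its maximum on the boundary, and hence
$$\sup_{[-1,1]^{d-1}}|\phi-\tilde\phi|\le C\sup_{\partial[-1,1]^{d-1}}|\phi-\tilde\phi|.$$

**Step 3: counting.** It now suffices to cover, in the uniform norm, the restrictions to the faces of the cube. For $d=2$ the faces are points, which gives $O(\log(1/\varepsilon))$.

For $d\ge3$, a $C^2$-ball of radius $\delta$ on a $(d-2)$-cube has uniform $\varepsilon$-entropy at most $C(\delta/\varepsilon)^{(d-2)/2}$ for $\varepsilon\le\delta$ [10]. For every $\delta>0$, finitely many such balls cover our compact family. Its entropy is therefore $o(\varepsilon^{-(d-2)/2})$. A uniform $\varepsilon$-cover of the functions gives $C\varepsilon$-brackets for their epigraphs.

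**Step 4: curvature bounded below.** Let $\gamma$ be the ray from $o$ to $\xi$, and let $q\in\Omega$. The function $r\mapsto d(q,\gamma(r))^2-r^2$ is convex with asymptotic slope $2B_\xi(q)$, so it is at most $R^2+2rB_\xi(q)$. Consequently
$$0\le d(q,\gamma(r))-r-B_\xi(q)\le R^2/(2r).$$
Suppose $\mathrm{Sec}_X\ge-\kappa^2$, and that $\xi,\tilde\xi$ make an angle $\beta$ at $o$. Rauch comparison then gives
$$|B_\xi-B_{\tilde\xi}|\le\beta\sinh(\kappa r)/\kappa+R^2/r\quad\text{on }\Omega.$$
Taking $r=1/\varepsilon$ yields a uniform $C\varepsilon$-net of cardinality $e^{O(1/\varepsilon)}$. Discretize the level and apply the upper slab estimate. ∎

### B.2. Proof of Proposition 3.2

We may assume $D(z;\mathbb P)\ge1/(2d+2)$, since otherwise the claim follows from $D_*(\mathbb P)\ge1/(d+1)$. By (1) and the density bound, $z$ and $\mu$ lie in a smaller concentric ball depending only on $X,\Omega,K$. So does their midpoint $w$.

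Put $r=d(z,\mu)$. By Lemma A.1, for every $\xi$,
$$B_\xi(w)+cr^2\le\max\{B_\xi(z),B_\xi(\mu)\}.$$
The lower slab estimate now gives
$$\mathbb P(H^+_{\xi,w})\ge D(z;\mathbb P)+\mathbb P\{B_\xi(w)\le B_\xi<B_\xi(w)+cr^2\}\ge D(z;\mathbb P)+c'r^2.$$
Take the infimum over $\xi$ and use $D(w;\mathbb P)\le D_*(\mathbb P)$. ∎

### B.3. Proof of Theorem 3.3

The depth error is at most $Z_n=\sup_{H\in\mathcal H^+}|\mathbb P_n(H)-\mathbb P(H)|$. Under the assumptions of part (2), Proposition 3.2 gives $c\,d(z,\mu_*(\mathbb P))^2\le2Z_n$ for every $z\in\mu_*(\mathbb P_n)$.

We bound $\mathbb EZ_n$ by Theorem 3.1 and Lemma A.2. If $d\le4$ or the curvature is bounded below, taking $2^{-I}\asymp n^{-1/2}$ gives the stated rates. If $d\ge5$, fix $\delta>0$ and take $2^{-I}\asymp\delta n^{-2/d}$. The sum in Lemma A.2 is then
$$o\big(2^{I(d-4)/4}n^{-1/2}+2^{I(d-2)/2}n^{-1}\big)=o(n^{-2/d}).$$
Letting $\delta\to0$ gives $\mathbb EZ_n=o(n^{-2/d})$. ∎

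## Appendix C. Proofs in Section 4

### C.1. Proof of Lemma 4.1

**Step 1: curvature and rays.** The metric $g_0$ dominates the hyperbolic metric, so it is complete. Its curvature operator is diagonal on the coordinate planes. Their curvatures are $-1$, $-\sigma'/\sigma$ and $-\sigma''/\sigma$, all at most $-1/4$ by (2).

Along a unit-speed geodesic, the momentum $\pi=(p,\ell)=(e^{2t}\dot x,\sigma^2\dot y)$ is constant, and
$$\dot t^2=1-e^{-2t}|p|^2-\sigma^{-2}\ell^2,\qquad\ddot t=e^{-2t}|p|^2+\sigma'\sigma^{-3}\ell^2.$$
Thus $t\to+\infty$ unless the ray points vertically down. The ray from $q$ to $\xi$ has momentum $-\partial_uB^0_\xi(q)$.

Rays from $\overline B(o,2)$ have $|\pi|\le e^2$. At heights $t\ge T$ they satisfy $\dot t\ge1/2$ and
$$u=\xi-F(t,\pi),\qquad F(t,\pi)=\int_t^\infty\frac{(e^{-2\tau}p,\ \sigma(\tau)^{-2}\ell)\,d\tau}{\sqrt{1-e^{-2\tau}|p|^2-\sigma(\tau)^{-2}\ell^2}},\tag{6}$$
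where $\xi=\lim u$. Write $F=(F_x,F_y)$. Since $\sigma'\ge\sigma$,
$$|F_x|\le Ce^{-2t},\qquad|F_y|\le C\sigma(t)^{-2},\qquad|F_x-f(t,p)|\le Ce^{-2t}\sigma(t)^{-2}.\tag{7}$$
The distance from the ray to the vertical line $u=\xi$ therefore tends to zero. Distinct vertical lines diverge upwards and converge downwards. This gives the stated description of the boundary.

**Step 2: comparison with hyperbolic space.** Fix a unit vector based in $\overline B(o,2)$. Let $\xi$ and $\xi_h$ be its endpoints for $g_0$ and for the hyperbolic metric. The two rays agree up to height $T$. By (6), $\xi=\xi_h+Y(\pi)$, where $Y$ and each of its derivatives are $O(e^{-2T})$, uniformly in $(\Lambda_j)$. In the inverted chart, if $\xi_h$ has coordinate $v$, then $\xi$ has coordinate
$$\frac{v+|v|^2Y}{1+2\langle v,Y\rangle+|v|^2|Y|^2}.$$

Hence the endpoint map is smooth, and it converges in $C^\infty$ to the hyperbolic one as $T\to\infty$. Its inverse on the fiber over $q$ is $\xi\mapsto-\operatorname{grad}_qB^0_\xi$. Integrating, $B^0_\xi(q)-B^0_\xi(o)$ converges to its hyperbolic counterpart in $C^\infty$, jointly in $(\xi,q)$ and uniformly in $(\Lambda_j)$.

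Hyperbolic horospheres through $\overline B(o,1/2)$ meet $\partial\Omega$ transversally. Near such a horosphere we may use $B^0_\xi$ as a coordinate, together with $d(o,\cdot)$ near $\partial\Omega$. It follows that $M(\xi,z)$ converges in $C^2$ to its hyperbolic counterpart $M_h$, for $z\in\overline B(o,1/2)$.

**Step 3: the hyperbolic picture.** Let $e\in T_oX$ be the unit vector pointing to $\xi$, and write $w=\exp_o^{-1}q$. By rotational symmetry about $e$,
$$\int_{\Omega\cap H^+_{\xi,o}}w\otimes w\,d\mathrm{vol}=\beta_1\,e\otimes e+\beta_2(\mathrm{Id}-e\otimes e).$$
On the sphere $|w|=r$, the complement of $H^+_{\xi,o}$ is the cap $\cos\angle(w,e)>\tanh(r/2)$. The mean of $\cos^2\angle(w,e)$ exceeds $1/d$ on this cap, so it is below $1/d$ on the rest of the sphere. Thus $\beta_1<\beta_2$, and (3) gives
$$M_h(\xi,o)=\alpha_h+c\sin^2\angle(e,\partial_t).$$

The only minima are $\xi_\pm$, and both are nondegenerate. Moreover $\pm\partial_tM_h(\xi_\pm,o)>0$. By Step 2, the point $t_*$ exists and tends to $0$ as $T\to\infty$.

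**Step 4: the estimates.** Choose $\rho$ small, then $U_\pm$ small, then $\Omega'$ small, and then $T$ large.

The isometry $u\mapsto-u$ preserves $\mathbb P$, so $M$ is even in $(\xi,u)$ in both charts. Its gradient in these variables therefore vanishes at $(0,0)$. Its Hessian is bounded, and the $\xi\xi$ block is uniformly positive on $U_\pm\times\Omega'$. Taylor's theorem and Step 3 give part (1).

Up to an additive constant, $B^0_{(a,b)}$ is a function of $(t,x-a,y-b)$ that is even in each of the last two arguments. In hyperbolic space,
$$B_{\xi_+}=t+\log(|u|^2+e^{-2t}),$$
so $\partial_tB_{\xi_+}(o)=-1$ and $\partial_y^2B_{\xi_+}(o)=2$. Step 2 now gives part (2).

In hyperbolic space, $\Phi_{\xi_+}=(B_{\xi_+},\pi)$ is a diffeomorphism onto $\mathbb R^d$ sending $o$ to $0$. Indeed, $(-\pi/2,e^{-B_{\xi_+}})$ is the Euclidean inversion of $(u,e^{-t})$. Part (3) follows because embeddings of a compact ball are stable in $C^1$.

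Parts (4) and (5) follow from Step 2, the unit length of the gradients, and the hyperbolic identity $\nabla^2e^B=e^Bg$. ∎

### C.2. Proof of Proposition 4.2

**Step 1: separation and curvature.** Within $g_0$-distance $3$ of $w_S$ one has $|y-b_S|\le3/\Lambda_j$ and $|x|\le Ce^{-T}$. In particular, the lenses have disjoint supports. If $\xi=(a,b)$ is attached to $S$, then (6) and (7) give $b\in I_S$ and $|a|\le Ce^{-T}$. So $S$ is unique, $b>\theta_k$, and $\xi\in U_+$. The vertical ray through $w_S$ shows that $\xi_S$ is attached to $S$.

Each layer contains finitely many lenses, so $g$ is smooth. It is complete because $g_0/4\le g\le g_0$. On a lens, $g_0$ has curvature $-1$. By (4) and the conformal change formula, $g$ has curvature at most $-1/2$ there once $A_0$ is large. Hence $X$ is a Hadamard manifold with $\mathrm{Sec}_X\le-1/4$. In particular, every $g$-geodesic is minimizing.

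**Step 2: a ray is affected by at most one lens.** Let $\gamma$ be the $g_0$-ray from $q\in\Omega$ to $\xi$, and define
$$\Delta_\xi(q)=\lim_{l\to\infty}\big(l-d_g(q,\gamma(l))\big).$$
The expression is nonnegative and nondecreasing in $l$, since $g\le g_0$. If $\gamma$ misses the supports of all the lenses, then it is a $g$-geodesic and $\Delta_\xi(q)=0$.

Suppose $\xi$ is attached to $S$. Join $q$ to $\gamma(l)$ by a minimizing geodesic $\tilde\gamma$ of $g_S=(1-\psi_S)^2g_0$. Between its first and last visits to the closed unit ball about $w_S$, its $g_S$-length is at most $2$. Therefore
$$l\le\operatorname{length}_{g_0}\tilde\gamma\le\operatorname{length}_{g_S}\tilde\gamma+3\varepsilon_k\le l+3\varepsilon_k.\tag{8}$$

Write $d_0$ for the $g_0$-distance. Let $w\in\tilde\gamma$, let $w'$ be its nearest point on $\gamma([0,l])$, and put $h=d_0(w,w')$. For either endpoint $q'$ of this segment, comparison with curvature $-1/4$ gives
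$$\cosh\frac{d_0(q',w)}2\ge\cosh\frac{d_0(q',w')}2\,\cosh\frac h2.$$
Since $\log\cosh$ is $1$-Lipschitz, $d_0(q',w)\ge d_0(q',w')+2\log\cosh(h/2)$. Adding over the two endpoints and using (8) gives $4\log\cosh(h/2)\le3\varepsilon_k$, so $h<1$.

Thus $\tilde\gamma$ misses all other lenses and is a $g$-geodesic. It is therefore minimizing for $g$, and (8) gives $\Delta_\xi(q)\le3\varepsilon_k$.

**Step 3: the Busemann functions.** A bi-Lipschitz homeomorphism between proper CAT$(-1/4)$ spaces carries each ray to within bounded Hausdorff distance of a ray, and induces a bijection of visual boundaries [2, III.H.3]. We apply this to the identity map. Then $\gamma(l)\to\xi$ for $g$ as well, so
$$d_g(q_1,\gamma(l))-d_g(q_2,\gamma(l))\to B_\xi(q_1)-B_\xi(q_2).$$
For two $g_0$-rays from $\Omega$ to $\xi$, the distance between their points of equal height tends to zero, by Step 1 of Appendix C.1. It follows that $B_\xi-(B^0_\xi-\Delta_\xi)$ is constant on $\Omega$. This completes part (1).

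**Step 4: the imprint of a lens.** Let $r=A_0\sqrt{\varepsilon_k}$. If $\Delta_\xi(q)>0$, then $\gamma$ passes within $3r$ of a point $(t,-f(t,p'),b_S)$ with $p'\in S$. As $\dot t\ge1/2$, the point of $\gamma$ at height $t$ is within $9r$ of it. By (6), (7) and $\Lambda_j\ge1/\varepsilon_k$,
$$|f(t,p_\xi(q))-f(t,p')|\le|a|+Cr.$$
The derivative of $f(t,\cdot)$ is symmetric and at least $\frac12e^{-2t}\mathrm{Id}$. This proves part (2), with $L_j=Ce^{2t_j}$.

Finally, let $\xi=\xi_S$ and $p_\xi(q)\in S$. By (6) and (7), the part of $\gamma$ with $|t-t_j|\le\frac12$ stays within $C/\Lambda_j\le r$ of $E_S$. So $\psi_S=\varepsilon_k$ on an arc of length at least $1$, and $\Delta_\xi(q)\ge\varepsilon_k$. ∎

## Appendix D. Proofs in Section 5

Throughout, sets are intersected with $\Omega$.

### D.1. Proof of Proposition 5.1

We first show that, for every $\xi$,
$$2\,\mathbb P\{0\le B^0_\xi<\Delta_\xi\}\le M(\xi,z_*)-\alpha.\tag{9}$$
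The right side is nonnegative by Lemma 4.1(1). So we may assume that $\xi=(a,b)$ is attached to a pattern $S$ of scale $k$. The right side is then at least $c(|a|^2+\theta_k^2)$, and the left side is at most $C\varepsilon_k$. This proves (9) when $|a|\ge C'\sqrt{\varepsilon_k}$, for a suitable $C'=C'(d)$.

Otherwise, choose $R_j>(C'+1)L_j$, with $L_j$ from Proposition 4.2(2). Then $\Delta_\xi(q)>0$ forces $\operatorname{dist}(p_\xi(q),S)<h_k$. This neighborhood of $S$ has Lebesgue measure at most $3^m\lambda_j\rho^m$. By Lemma 4.1(3), the left side of (9) is at most $C\lambda_j\varepsilon_k=C\theta_k^2/A$. Choosing $A$ large proves (9).

Since $B_\xi(z_*)\le0$, the set $H^+_{\xi,z_*}$ contains $\{B^0_\xi\ge\Delta_\xi\}$. Hence
$$\mathbb Q(H^+_{\xi,z_*})\ge M(\xi,z_*)-\zeta-2\,\mathbb P\{0\le B^0_\xi<\Delta_\xi\}\ge\alpha-\zeta.$$

The directions $\xi_\pm$ are unattached. So every $z\in\mu_*(\mathbb Q)$ has $M(\xi_\pm,z)\ge\alpha-2\zeta$, and Lemma 4.1(4) gives $B^0_{\xi_\pm}(z)\le C\zeta$. The function $e^{B^0_{\xi_+}}+e^{B^0_{\xi_-}}$ is uniformly convex on $\Omega$, with value $2$ and zero gradient at $z_*$. Therefore $d(z,z_*)^2\le C\zeta$.

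For the last assertion, take $\mathbb Q=\mathbb P$ and $\zeta=0$, and note that $\mathbb P(H^+_{\xi_+,z_*})=\alpha$. ∎

### D.2. Proof of Proposition 5.2

Write $\varepsilon=\varepsilon_k$, $\theta=\theta_k$ and $s=\delta_j\sqrt\varepsilon$. The constant $\delta_j>0$ will be taken small, and in particular $s\le\theta$. By the choice of $k_j$, the quantity $\varepsilon^{9/8}$ is as small a fixed fraction of $s^2$ as we need.

Fix $z=(t,u)$ within coordinate distance $s$ of $z_*$, and put $D=D(z;\mathbb Q)$. We will find a point $z'$, within coordinate distance $3s$ of $z_*$, such that
$$\mathbb Q(H^+_{\xi,z'})\ge D+cs^2\quad\text{for all }\xi.\tag{10}$$
Then $z$ is not a median, which proves the second assertion.

We will use the following bound, which follows from Lemma 4.1(4):
$$\mathbb Q(H^+_{\xi,z'})\ge\mathbb Q\{B^0_\xi\ge B^0_\xi(z')+\sup\Delta_\xi\}\ge M(\xi,z')-C\sup\Delta_\xi-s^2.\tag{11}$$

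**Step 1: upper bounds for $D$.** The unattached directions $\xi_\pm$ give
$$D\le\min\{M_+(t),M_-(t)\}+Cs^2\le\alpha+Cs^2.\tag{12}$$
We claim that also
$$D\le M_+(t)-\theta^2\qquad\text{if }t\ge t_*-\varepsilon/8.\tag{13}$$
If $t>t_*+\varepsilon/8$, then $M_-(t)\le M_+(t)-c\varepsilon$. In this case (13) follows from (12), because $A\lambda_j$ is small.

If $|t-t_*|\le\varepsilon/8$, then Lemma 4.1(2) gives
$$|B^0_{\xi_S}(z)|\le\varepsilon/8+Cs(s+\theta)\le\varepsilon/4.$$
Moreover $\Delta_{\xi_S}(z)=0$, by Lemma 4.1(3) and Proposition 4.2(2). On $G_S$, by (5) and Proposition 4.2, we have $B^0_{\xi_S}\ge\varepsilon/4$ but $B_{\xi_S}<-\varepsilon/4$. So the lens removes $G_S$ from the halfspace, and it adds nothing since $\Delta_{\xi_S}\ge0$. Thus
$$D\le\mathbb Q\{B^0_{\xi_S}\ge B^0_{\xi_S}(z)\}-\mathbb Q(G_S)\le M_+(t)+C\theta^2-A_1\theta^2.$$
Choosing $A_1\ge C+1$ proves (13). At $z=z_*$, this is the first assertion of the proposition.

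**Step 2: three sufficient conditions for (10).** Let $z'$ be any point within $3s$ of $z_*$. Call $\xi\in U_+$ *clear* if $\Delta_\xi\le3\varepsilon^2$ on $\Omega'$.

(a) Suppose $\xi\notin U_+\cup U_-$. Then $\Delta_\xi=0$ and $M(\xi,z')\ge\alpha+c$. So (11) and (12) give (10).

(b) Suppose $\xi=(a,b)\in U_+$ is not clear. Then it is attached at a scale $k'<2k$. Since $|p_\xi|\le\rho/2$ on $\Omega'$, Proposition 4.2(2) gives $\rho/2\le k'(|a|+2^{-k'})$, and so $|a|\ge c/k'$. By (11) and Lemma 4.1(1),
$$\mathbb Q(H^+_{\xi,z'})\ge\alpha+c/k'^2-C4^{-k'}-Cs\ge\alpha+c'/k^2.$$
Together with (12), this gives (10).

(c) Suppose $\xi$ is clear and $B^0_\xi(z')\le B^0_\xi(z)-s^2$. Then $H^+_{\xi,z'}$ contains both $H^+_{\xi,z}$ and the disjoint set
$$\Omega'\cap\{-\tfrac23s^2\le B^0_\xi-B^0_\xi(z)<-\tfrac13s^2\}.$$
By Lemma 4.1(4), this set has $\mathbb Q$-mass at least $cs^2-2\varepsilon^{9/8}$. Again (10) holds.

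It remains to choose $z'$, and to treat the directions in $U_-$ and the clear directions in $U_+$.

**Step 3: the case $t<t_*-\varepsilon/8$.** Take $z'=(t+2s^2,u)$. By Lemma 4.1(2), every clear direction satisfies (c). For $\xi\in U_-$, (11) gives
$$\mathbb Q(H^+_{\xi,z'})\ge M_-(t)-Cs^2\ge M_+(t)+c\varepsilon-Cs^2.$$
By (12), this is at least $D+s^2$ when $\delta_j$ is small.

**Step 4: the case $t\ge t_*-\varepsilon/8$.** Write $z=(t,x,y)$ and take
$$z'=(t-A_2s^2,\ x,\ y+s).$$
For $\xi\in U_-$, (11) gives $\mathbb Q(H^+_{\xi,z'})\ge M_-(t)+cA_2s^2-Cs^2$, with $C$ independent of $A_2$. For large $A_2$, (12) yields (10).

Now let $\xi=(a,b)$ be clear. If $b\ge(A_2+3)s$, then Lemma 4.1(2) gives
$$B^0_\xi(z')-B^0_\xi(z)\le A_2s^2+(2s-b)s\le-s^2,$$
so (c) applies.

If $b<(A_2+3)s$, we claim that $\sup\Delta_\xi\le L_js^2$, with $L_j$ independent of $\delta_j$. This is immediate if $\xi$ is unattached or is attached at a scale $k'\ge2k$. If it is attached at a scale $k'<2k$, then $j(k')\le j+1$ and $\theta_{k'}<b$. Hence $\varepsilon_{k'}\le Cs^2/\lambda_{j+1}$, which proves the claim. For small $\delta_j$, (11) and (13) now give
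$$\mathbb Q(H^+_{\xi,z'})\ge M_+(t)-L_js^2\ge M_+(t)-\theta^2+s^2\ge D+s^2.$$
This proves (10) in every case. ∎

### D.3. Proof of Theorem 5.3

Take the manifold of Section 4. By Proposition 5.1, $\mu_*(\mathbb P)=\{z_*\}$. Note that $\nu_k\le L_j\varepsilon_k^{d/2}$, and that every constant indexed by $j(k)$ is $\varepsilon_k^{o(1)}$ as $k\to\infty$.

**Part 1.** Choose nonincreasing constants $\kappa_j>0$ such that $n\varepsilon_k^{d/2}\le\kappa_{j(k)}$ implies $2n\nu_k\le\lambda_{j(k)}$. Let $k=k(n)$ be the least scale satisfying the former inequality, and put $j=j(k)$. Then $k\to\infty$, and for large $n$ minimality gives
$$2^{-d}\kappa_j<n\varepsilon_k^{d/2}\le\kappa_j.$$
In particular $\varepsilon_k=n^{-2/d+o(1)}$, and $n\ge2^{d(k-1)}/k\ge k_j$.

By Lemma A.2, $\mathbb E\|\mathbb P_n-\mathbb P\|_0=O(n^{-1/2})$. This is $o(\varepsilon_k^{9/8})$ because $d\ge5$. The number of sample points in the cells of scale $k$ is binomial, with mean $nN_k\nu_k=c_0n\varepsilon_k\to\infty$. With probability tending to one, this number lies between half and twice its mean, and $\|\mathbb P_n-\mathbb P\|_0\le\varepsilon_k^{9/8}$.

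On this event at most $2nN_k\nu_k\le\lambda_jN_k$ cells are occupied. Their cubes form a pattern $S$, and since $A\lambda_1$ is small,
$$\mathbb P_n(G_S)\ge c_0\varepsilon_k/2\ge A_1\theta_k^2.$$
By Proposition 5.2, the two errors are at least $n^{-2/d}/L_j$ and $n^{-1/d}/L_j$.

This $L_j$ does not depend on the sequence $(k_j)$. We may therefore also require $k_j$ to be so large that $a_n\le1/L_j$ for all $n\ge k_j$. Part (1) follows.

**Part 2.** Given $\eta>0$, choose $k=k(n)$ with $\varepsilon:=\varepsilon_k\asymp n^{-2/d-\eta/2}$. Then $j=j(k)\to\infty$. Put $\bar w=\max\{1,2AA_1/c_0\}$.

*Two priors.* Let $\Pi_0$ be uniform on $j+1$ equally spaced points $w_0=-\frac12,\dots,w_j=\frac12$. Let $l_0,\dots,l_j$ be the Lagrange polynomials of these points, and set
$$\Pi_1=\Pi_0+\lambda_j\Big(\delta_{\bar w}-\sum_{r=0}^jl_r(\bar w)\,\delta_{w_r}\Big).$$
We require $\lambda_j$ to be small enough that $\Pi_1$ is a probability measure, a condition depending only on $d$ and $j$. The two priors have equal moments up to order $j$. In particular, both are centered.

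Choose Borel sets $G_i'\subset\Omega$ of $\mathbb P$-mass $2\bar w\nu_k$, disjoint from one another and from the cells of scale $k$. Draw variables $W_i$ independently from $\Pi_0$ or from $\Pi_1$, and define
$$\frac{d\mathbb Q_W}{d\mathbb P}=1+\sum_iW_i\Big(\mathbf 1_{G_i}-\frac{\mathbf 1_{G_i'}}{2\bar w}\Big).$$
This ratio integrates to one and lies in $[\frac12,1+\bar w]$. Hence $\mathbb Q_W\in\mathcal P_K$ for some $K=K(d)$.

*Separation.* For a fixed set $V$, the difference $\mathbb Q_W(V)-\mathbb P(V)$ is a sum of $N_k$ independent centered terms, each bounded by $\bar w\nu_k$. By Hoeffding's inequality, its absolute value exceeds $\varepsilon^{9/8}/2$ with probability at most $2\exp(-c\varepsilon^{1/4}N_k)$. Here $N_k\ge\varepsilon^{-1/2+o(1)}$. A union bound over polynomially many $\varepsilon^2$-brackets shows that, under either prior, $\|\mathbb Q_W-\mathbb P\|_0\le\varepsilon^{9/8}$ with probability tending to one.

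Under $\Pi_0$ we have $\mathbb Q_W\le2\mathbb P$. By Proposition 5.1, with probability tending to one,
$$D(z_*;\mathbb Q_W)\ge\alpha-\varepsilon^{9/8},\qquad d(z_*,\mu_*(\mathbb Q_W))\le C\varepsilon^{9/16}.$$

Under $\Pi_1$, with probability tending to one, at least $\lceil\lambda_jN_k/2\rceil$ of the $W_i$ equal $\bar w$. Exactly that many of their cubes form a pattern $S$ with $\mathbb Q_W(G_S)\ge\bar wc_0\lambda_j\varepsilon/2\ge A_1\theta_k^2$. By Proposition 5.2,
$$D(z_*;\mathbb Q_W)\le\alpha-\varepsilon^{1+o(1)},\qquad d(z_*,\mu_*(\mathbb Q_W))\ge\varepsilon^{1/2+o(1)}.$$
For large $n$, the two ranges of depths are more than $2n^{-2/d-\eta}$ apart. The two ranges of medians are more than $2n^{-1/d-\eta}$ apart.

*Indistinguishability.* The likelihood of a sample relative to $\mathbb P^{\otimes n}$ is a product over $i$ of polynomials in $W_i$. The degree of the $i$th factor is the number of observations in $G_i\cup G_i'$. The two mixtures of $\mathbb Q_W^{\otimes n}$ therefore agree on the event that all these counts are at most $j$.

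For every $W$ we have $\mathbb Q_W(G_i\cup G_i')=(1+2\bar w)\nu_k$. So the total variation distance between the mixtures is at most
$$N_k(Cn\nu_k)^{j+1}\le N_k\big(n^{-d\eta/4+o(1)}\big)^{j+1}.$$
This tends to zero, since $N_k$ grows polynomially in $n$ and $j\to\infty$.

Every test between the mixtures thus has error probabilities summing to at least $1-o(1)$. Given an estimator, consider the test that selects the nearer of the two ranges above. Outside events of vanishing prior probability, this test is correct whenever the estimation error is below the stated threshold. Part (2) follows.

**Part 3.** We may assume $\lambda_j\le2^{-m}$. Choose $N'=\lfloor\lambda_jN_k\rfloor$ cubes of scale $k$ at mutual distance at least $h_k$. Every subset $S$ of them is a pattern.

Let $i$ be one of the chosen cubes. By (5), Proposition 4.2 and the choice of $R_j$, the set $H^+_{\xi_S,z_*}$ misses $G_i$ if $i\in S$ and contains $G_i$ otherwise. Taking one point from each of these cells gives a shattered set of size $N'$, and $N'\to\infty$ as $k\to\infty$.

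By the Varshamov–Gilbert bound, there are $e^{cN'}$ subsets $S$, any two of which differ in at least $N'/8$ cubes. The corresponding halfspaces differ pairwise in volume at least $cN'\nu_k=\varepsilon_k^{1+o(1)}$. Since $N'=\varepsilon_k^{-(d-2)/2+o(1)}$, monotonicity of $\mathcal E$ gives $\mathcal E(\varepsilon)\ge\varepsilon^{-(d-2)/2+o(1)}$. Theorem 3.1 gives the reverse inequality. ∎
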